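# A Short Proof of Rate Optimality for Sparse Signal Recovery under Dependence

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper revisits the recovery of the few coordinates on which two high dimensional normal means differ. The main theorem of Li and Zhong (2014) states that their Dependence-Assisted Thresholding and Excising (DATE) procedure controls the marginal false discovery rate (mFDR) and attains the optimal rate for the marginal false non-discovery rate (mFNR). We give a short proof in which a single maximum of normal variables controls both steps of the procedure. The theorem is false as printed, and we prove it with two corrections. The first is a separation condition on the precision matrix, which is weaker than an inequality that the original proof takes for granted. The second is an explicit factor for the error in estimating that matrix. Counterexamples show that neither correction can be dropped.

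KEYWORDS: False discovery rate; minimum distance; precision matrix; rare and weak signals.

## 1. Introduction

Comparing the expression levels of many correlated genes in two groups leads to the model
$$
X_{ij}=\mu_i+\epsilon_{ij},\qquad \epsilon_{ij}\sim \mathrm N(0,\Sigma_i)\ \text{independently},\qquad i=1,2,\quad 1\le j\le n_i, \tag{1.1}
$$
in $\mathbb R^p$. The goal is to find the support of the sparse vector $\delta=\mu_1-\mu_2$. With
$$
n=\frac{n_1n_2}{n_1+n_2},\qquad \Omega=(\omega_{kl})=\Big(\frac{n_2\Sigma_1+n_1\Sigma_2}{n_1+n_2}\Big)^{-1},
$$
the difference $\bar X_1-\bar X_2$ of the sample means has law $\mathrm N(\delta,\Omega^{-1}/n)$.

Several authors have shown how to exploit dependence in such problems. Hall and Jin (2010) used a linear transformation of the data to lower the detection boundary. For regression, Ji and Jin (2012) obtained the optimal Hamming error by thresholding and then fitting an $L_0$-penalized likelihood on each small cluster of survivors. Ji and Zhao (2014) adapted that method to mFDR control. Jin, Zhang and Zhang (2014) showed that strong local correlation changes the optimal exponent.

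For model (1.1), Li and Zhong (2014) introduced the DATE procedure. Their main result, Theorems 3 and 4 of that paper, bounds its weighted risk, mFDR and mFNR. The bounds match their lower bounds when $\Omega$ has constant diagonal. Our comments concern this preprint; we make no claim about the journal version, Li and Zhong (2017).

The result cannot be proved exactly as printed, for two reasons.

- The original proof uses the inequality $\Delta'\Omega\Delta\ge\underline\omega$ for non-zero differences $\Delta$ of sign vectors, where $\underline\omega$ is the lower bound on the diagonal of $\Omega$. It is asserted by analogy with Ji and Jin (2012), who restrict the size of the off-diagonal entries. Without such a restriction, both the inequality and the theorem can fail (Proposition 1).
- In part of the permitted range of dimensions, estimating $\Omega$ costs more than a power of $\log p$ (Proposition 2).

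We prove the theorem for every $\Omega$ satisfying that inequality, and also under a weaker separation condition whose constant is sharp. The procedure, its tuning, and the ranges of sparsity, signal strength and threshold are unchanged. The cost of estimating $\Omega$ appears as an explicit factor.

The original proof has separate lemmas for screening and for cluster sizes. It counts connected subgraphs, imports several lemmas from Ji and Jin (2012), and classifies each cluster by its numbers of true and false positives and negatives. We replace this with two observations. First, by Markov's inequality, at most one signal affects the neighborhood of a given coordinate. Second, the noise in that neighborhood matters only through a maximum $W$ of polylogarithmically many normal variables. A large cluster, a screening error and an excising error each force $W$ above an explicit level, so one union bound handles all three.

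Some ingredients are borrowed. Small clusters and the comparison of the fitted vector with the rounded truth come from Ji and Jin (2012). The rarity of neighboring signals is already used by Li and Zhong (2014). Bounding errors by a minimum distance and a union bound is classical in decoding (Forney, 1972). Ke, Liu and Ma (2020) and Ke and Wang (2022) use related geometry for block diagonal designs.

Section 2 states the lower bounds, and Section 3 describes the transformed data. The main theorems are in Section 4 and the counterexamples in Section 5. Section 6 contains some remarks, and the Appendix contains the proofs.

## 2. Lower Bounds for Signal Identification

Fix $\beta\in(1/2,1)$, $r>0$, $\Lambda\ge0$ and $\alpha\in(0,1)$. As in the proofs of Li and Zhong (2014), $\underline\omega$ and $\bar\omega$ are positive constants with $\underline\omega\le\omega_{kk}\le\bar\omega$ for all $k$. Write
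$$
\ell=\log p,\qquad \tau=\sqrt{2r\ell/n},\qquad a=\underline\omega r,\qquad \bar a=\bar\omega r,\qquad \gamma=\beta-\Lambda .
$$
All statements are for sufficiently large $p$. The letters $C,c$ denote positive constants, and $L_p$ denotes a positive constant times a fixed real power of $\ell$. They may change between occurrences.

**(C1).** The $\delta_k$ are i.i.d. and independent of the errors. Each is $0$ with probability $1-p^{-\beta}$ and is otherwise drawn from a law $\pi_p$ on $\{x:0<|x|\le\tau\}$.

Let FP, TP, FN and TN count the false and true positives and negatives. Define
$$
H(\Lambda)=\mathrm E(\mathrm{FN})+p^{-\Lambda}\mathrm E(\mathrm{FP}),\qquad
\mathrm{mFDR}=\frac{\mathrm E(\mathrm{FP})}{\mathrm E(\mathrm{FP}+\mathrm{TP})},\qquad
\mathrm{mFNR}=\frac{\mathrm E(\mathrm{FN})}{\mathrm E(\mathrm{FN}+\mathrm{TN})}.
$$
The common location of the samples is a nuisance parameter. As is implicit in Li and Zhong (2014), procedures are taken to be invariant under a common shift of both samples.

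**Theorem 1.** Under (C1), every procedure satisfies
$$
H(\Lambda)\ge
\begin{cases}
L_p\,p^{1-\beta-(\bar a-\gamma)^2/(4\bar a)}, & |\gamma|<\bar a,\\
\{1-o(1)\}\,p^{1-\beta}, & \gamma>\bar a,\\
\{1-o(1)\}\,p^{1-\Lambda}, & \gamma<-\bar a.
\end{cases}
$$

**Theorem 2.** Under (C1), every procedure with $\mathrm{mFDR}\le\alpha$ satisfies
$$
\mathrm{mFNR}\ge L_p\,p^{-\beta-(\sqrt{\bar a}-\sqrt\beta)^2}.
$$

These are the lower bounds of Li and Zhong (2014). A term of order $(\log\ell)/\ell$ in their second exponent has been absorbed into $L_p$.

## 3. Data Transformation

From now on we work in the partial recovery region of the original theorem,
$$
0\le\gamma<a<\big(\sqrt{1-\Lambda}+\sqrt{1-\beta}\big)^2 . \tag{3.1}
$$
The inequality $\gamma\ge0$ is needed for the penalty of DATE to be defined. Put
$$
t_0=\frac{a+\gamma}{2\sqrt a},\qquad t_1=\frac{a-\gamma}{2\sqrt a}.
$$
Then $t_0\ge t_1>0$ and
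$$
t_0+t_1=\sqrt a,\qquad \Lambda+t_0^2=\beta+t_1^2<1. \tag{3.2}
$$
Indeed, if the last inequality failed, then $t_0\ge\sqrt{1-\Lambda}$ and $t_1\ge\sqrt{1-\beta}$, contrary to (3.1).

We assume the following. Here $\|\cdot\|_{L_1}$ is the largest absolute column sum and $\|\cdot\|_{\max}$ is the largest absolute entry.

**(C1)′.** Condition (C1) holds with $\pi_p$ instead supported in $\{x:\tau\le|x|\le(1+\eta)\tau\}$, where $0\le\eta\le\gamma/(2\sqrt{C_0ra})$.

**(C2).** The eigenvalues of $\Sigma_1$ and $\Sigma_2$, and hence those of $\Omega$, lie in $[C_0^{-1},C_0]$.

**(C3).** $\|\Omega\|_{L_1}\le M$ for a constant $M$.

**(C4).** The symmetric estimator $\hat\Omega=(\hat\omega_{kl})$ is computed from the centered observations $X_{ij}-\bar X_i$. With probability $1-O(p^{-1})$, it satisfies $\|\hat\Omega\|_{L_1}\le M$ and $\|\hat\Omega-\Omega\|_{\max}\le\varepsilon_p$, where $\varepsilon_p\to0$.

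The original bound on $\eta$ is ours multiplied by $\{\beta/(\beta+t_1^2)\}^{1/2}<1$. Li and Zhong also assume $\max_l\sum_k|\omega_{kl}|^\zeta\le C$ for some $\zeta\in(0,1)$, and $\ell=cn^\theta$ with $\theta<(1-\zeta)/(2-\zeta)$.

If $\Omega$ is known, (C4) holds with $\varepsilon_p=0$. Otherwise their proofs use the CLIME estimator of Cai, Liu and Luo (2011). Let $S=(n_2S_1+n_1S_2)/(n_1+n_2)$, where $S_i$ are the sample covariance matrices, and let $e_k$ be the $k$th unit vector. CLIME takes as its $k$th column a minimizer of $\|w\|_1$ subject to $\|Sw-e_k\|_\infty\le\nu$. It then symmetrizes by keeping the entry of smaller magnitude in each pair.

If $\nu\ge M\|S-\Omega^{-1}\|_{\max}$, Theorem 6 of Cai, Liu and Luo (2011) gives $\|\hat\Omega-\Omega\|_{\max}\le4M\nu$. The columns of $\Omega$ are then feasible, so also $\|\hat\Omega\|_{L_1}\le M$. When $\ell=o(n)$, Bernstein's inequality shows that the premise holds with probability $1-O(p^{-1})$ for $\nu=C\sqrt{\ell/n}$ with $C$ large. Thus CLIME satisfies (C4) with $\varepsilon_p=C\sqrt{\ell/n}$.

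Now rescale by setting
$$
b=\delta/\tau,\qquad y=(\bar X_1-\bar X_2)/\tau,\qquad \xi=r\hat\Omega(y-b),
$$
and use the inner product and norm
$$
\langle u,v\rangle=r\,u'\Omega v,\qquad \|v\|=\langle v,v\rangle^{1/2}.
$$
By normality, $b$, $\hat\Omega$ and $y-b\sim\mathrm N\{0,\Omega^{-1}/(2r\ell)\}$ are independent. Also $\sqrt a\le\|e_k\|\le\sqrt{C_0r}$. Put $\varepsilon=\varepsilon_p+\ell^{-2}$.

The first lemma says that a small set of transformed coordinates is affected by at most one signal.

**Lemma 1.** Assume (C1)′, and condition on an $\hat\Omega$ satisfying the bounds in (C4). Let $B$ be a fixed set of at most $L_p$ indices. There is a function $b^*$ of $b$, equal to $0$ or to $b_ke_k$ for some $k$, such that $\mathrm P(b^*\ne0)\le L_pp^{-\beta}$ and, with probability at least $1-L_pp^{-2\beta}$,
$$
b_i=b_i^*\quad\text{and}\quad r(\hat\Omega y)_i=\langle e_i,b^*\rangle+\xi_i+O(\varepsilon)\qquad\text{for all } i\in B. \tag{3.3}
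$$

## 4. Signal Recovery by the DATE Procedure

Call a vector *ternary* if its entries lie in $\{-1,0,1\}$, and let $\|v\|_0$ count its non-zero entries. Call distinct indices $k,l$ *adjacent* if $|\hat\omega_{kl}|\ge1/\ell$. With threshold level $s$, amplitude $\delta^{date}=\tau$ and penalty $(\lambda^{date})^2=2\gamma_p\ell$, DATE proceeds as follows.

1. Keep the *survivors* $\mathcal U=\{k:\ r|(\hat\Omega y)_k|\ge\sqrt{sr\hat\omega_{kk}}\}$, and set $\hat\delta_k=0$ for $k\notin\mathcal U$.
2. Split $\mathcal U$ into its connected components, called *clusters*.
3. On each cluster $I$, set $\hat\delta=\tau\hat v$, where $\hat v$ minimizes
$$
Q(v)=r\,v'\hat\Omega v-2r\,v'\hat\Omega y+\gamma_p\|v\|_0
$$
over the ternary vectors supported in $I$.

Expanding the square in criterion (4.4) of Li and Zhong (2014) gives $2\ell Q(v)$ plus a term free of $v$, so this is their procedure.

The additional hypothesis concerns the minimum distance
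$$
d=\min\{\|v-e_k\|:\ 1\le k\le p,\ v\text{ ternary},\ v\ne e_k\}.
$$

**(C5).** Either (i) $d\ge\sqrt a$, or (ii) $d\ge2t_1$ and $|\omega_{kl}|\le\omega_{kk}$ for all $k,l$.

The inequality used in the original proof implies (i). Since $2t_1=\sqrt a-\gamma/\sqrt a$, both alternatives give $d\ge2t_1$. When $\Omega$ has constant diagonal, which is the case where optimality is claimed, (C5) is simply $d\ge2t_1$.

For a given $b^*$, the noiseless counterpart of $Q$ is
$$
F(v)=\|v\|^2-2\langle v,b^*\rangle+\gamma\|v\|_0 .
$$
The next lemma gives the margin by which $F$ prefers the correct answer.

**Lemma 2.** Assume (3.1), (C1)′, (C2) and (C5), and let $v$ be ternary.

(a) We have $\|v\|^2+\gamma\|v\|_0\ge2t_0\|v\|$. If $\|v\|_0\ge2$, then $t_0$ can be replaced by a constant $t_2\in[t_0,1]$, where $t_2>t_0$ if $\gamma>0$.

(b) If $b^*=b_ke_k\ne0$ and $u=\operatorname{sgn}(b_k)e_k$, then $F(v)-F(u)\ge2t_1\|v-u\|$.

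Lemmas 1 and 2 yield the following bounds for a single coordinate.

**Lemma 3.** Assume (3.1), (C1)′ and (C2)–(C5). Let $0<s<t_0^2$ and $\gamma_p\to\gamma$, and put $h=\varepsilon_p+\ell^{-1}+|\gamma_p-\gamma|$. Uniformly in $j$,
$$
\mathrm P(\delta_j\ne0,\ \hat\delta_j=0)\le L_pe^{Ch\ell}p^{-\beta-t_1^2}, \tag{4.1}
$$
$$
\mathrm P(\delta_j=0,\ \hat\delta_j\ne0)\le2\Psi\Big(\frac{a+\gamma_p}{2\sqrt a}-C\varepsilon\Big)+L_pe^{Ch\ell}\big(p^{-t_2^2}+p^{-\beta-t_1^2}\big), \tag{4.2}
$$
where $\Psi(x)=\mathrm P\{\mathrm N(0,1)\ge x\sqrt{2\ell}\}$.

The main theorems follow by summing over $j$. Write $R_p=\exp(C\varepsilon_p\log p)$.

**Theorem 3.** Assume (3.1), (C1)′ and (C2)–(C5). Let $0<s<(a+\gamma)^2/(4a)$ and $(\lambda^{date})^2=2(\beta-\Lambda)\log p$. Then DATE satisfies
$$
H(\Lambda)\le L_pR_p\,p^{1-\beta-(\underline\omega r-\beta+\Lambda)^2/(4\underline\omega r)} .
$$

**Theorem 4.** Assume (3.1), (C1)′ and (C2)–(C5), with $\Lambda=(\sqrt a-\sqrt\beta)^2$. Let $0<s<\beta$ and $(\lambda^{date})^2=2(\beta-\Lambda)\log p-\Upsilon$, where
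$$
\Upsilon=\frac{4a}{a+\gamma}\Big[\frac12\log\log p+\log\frac{\alpha\sqrt\pi\,(a+\gamma)}{2\sqrt a\,(1-\alpha)}\Big].
$$
Then DATE satisfies
$$
\mathrm{mFDR}\le\alpha R_p\qquad\text{and}\qquad \mathrm{mFNR}\le L_pR_p\,p^{-\beta-(\sqrt{\underline\omega r}-\sqrt\beta)^2}.
$$

For known $\Omega$ we have $R_p=1$, and the conclusions are exactly those printed by Li and Zhong (2014). For CLIME with $\theta<1/3$ we have $R_p\to1$. This gives their rates together with $\mathrm{mFDR}\le\alpha\{1+o(1)\}$, which is the conclusion reached in their proof. It covers their whole range of $\theta$ when $\zeta\ge1/2$. In the remaining range, $R_p=p^{o(1)}$, so the exponents are unchanged.

Signals of magnitude $\tau$ satisfy both (C1) and (C1)′. Hence Theorems 1 and 2 show that DATE is rate optimal when $\underline\omega=\bar\omega$, $d\ge2t_1$ and $R_p\to1$.

## 5. Counterexamples

In both examples, $\pi_p$ is the point mass at $\tau$.

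**Proposition 1.** Let $p$ be even and $1/2\le\rho<1$. Let $\Sigma_1=\Sigma_2$ be block diagonal with blocks $\begin{pmatrix}1&-\rho\\-\rho&1\end{pmatrix}$, and take $\hat\Omega=\Omega$ and $\underline\omega=\bar\omega=(1-\rho^2)^{-1}$. Then $d^2=2a(1-\rho)$. For any threshold and penalty, DATE has
$$
\mathrm E(\mathrm{FN})\ge L_p\,p^{1-\beta-d^2/4}.
$$
The same lower bound holds for the risk $H(0)$ of every procedure.

In this family, the conclusions of Theorems 3 and 4 therefore hold if and only if (C5) does.

For example, $\beta=0.6$, $\rho=0.9$ and $a=1.9$ satisfy all the original hypotheses of both theorems. The printed bounds would require $d^2/4\ge t_1^2$. Here $d^2/4=0.095$, whereas $t_1^2>0.22$ in Theorem 3 with $\Lambda=0$, and $t_1^2>0.36$ in Theorem 4. The underlying effect, confusion of a signal with its neighbor, is known from Jin, Zhang and Zhang (2014).

**Proposition 2.** Let $\Sigma_1=\Sigma_2=I_p$, $\underline\omega=1$ and $\ell=cn^\theta$ with $1/3<\theta<1/2$. Assume (3.1) with $\gamma>0$, and let $\hat\Omega$ be CLIME with $\nu=C\sqrt{\ell/n}$ and $C$ large. With the tuning of Theorem 3 or 4, $\mathrm E(\mathrm{FN})/p^{1-\beta-t_1^2}$ grows faster than every power of $\ell$.

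The original hypotheses allow this example, because $\zeta$ can be arbitrarily small when $\Omega=I_p$. So $R_p$ cannot be omitted.

## 6. Discussion

Since $d^2\ge r/C_0$, condition (C5) is automatic for matrices with constant diagonal whenever $4t_1^2\le r/C_0$. For $\Lambda=0$, this holds near the boundary $\underline\omega r=\beta$. Thus the finding of Li and Zhong (2014) that dependence lowers the identification boundary stands for these matrices. Strong correlation affects the rate farther from the boundary.

For CLIME with $1/3\le\theta<1/2$, Theorem 4 does not give mFDR control at level $\alpha$. A slightly larger penalty restores it. In this range $\varepsilon_p=o(\ell^{-1/2})$, so Lemma 3 with $\gamma_p=\gamma+\ell^{-1/2}$ gives $\mathrm{mFDR}\to0$ and the same mFNR bound up to a factor $p^{o(1)}$.

We have shown that (C5) is necessary only within the family of Proposition 1. We have not treated the estimation of the tuning parameters, which is the subject of Theorem 5 of Li and Zhong (2014).

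## Appendix: Technical Details

We use the standard normal tail bounds
$$
\Psi(x)\le\frac{p^{-x^2}}{2x\sqrt{\pi\ell}}\quad(x>0),\qquad
\Psi(x)\ge\frac{c\,p^{-x^2}}{\sqrt\ell}\quad(x\text{ in a bounded set}). \tag{A.1}
$$

### A.1. Proof of Lemma 1

Let $T=\{l:b_l\ne0\}$, and give each index $l$ the weight $w_l=\sum_{i\in B}|\hat\omega_{il}|$. All $p$ weights sum to at most $M|B|\le L_p$.

If $\sum_{l\in T}w_l\le\ell^{-2}$, set $b^*=0$. Otherwise set $b^*=b_ke_k$, where $k\in T$ has the largest weight. Markov's inequality gives $\mathrm P(b^*\ne0)\le L_pp^{-\beta}$.

In the second case, $w_l^2\le w_lw_k$ for $l\in T$, so
$$
\Big(\sum_{l\in T\setminus\{k\}}w_l\Big)^2\le\sum_{l,m\in T,\ l\ne m}w_lw_m .
$$
The right side has unconditional mean at most $L_pp^{-2\beta}$. By Markov's inequality again, it is at most $\ell^{-4}$ outside an event of probability $L_pp^{-2\beta}$. Outside that event, in both cases,
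$$
\sum_{i\in B}\sum_l|\hat\omega_{il}|\,|b_l-b_l^*|\le(1+\eta)\ell^{-2}.
$$
Since $\hat\omega_{ii}\ge\underline\omega/2$ and the non-zero entries of $b-b^*$ have magnitude at least $1$, this forces $b=b^*$ on $B$. Together with $r(\hat\Omega b^*)_i=\langle e_i,b^*\rangle+O(\varepsilon_p)$, it also gives the rest of (3.3). ∎

### A.2. Proof of Lemma 2

(a) Let $x=\|v\|$; the case $v=0$ is trivial. If $\|v\|_0=1$, then $x\ge\sqrt a>\sqrt\gamma$, so $x+\gamma/x\ge\sqrt a+\gamma/\sqrt a=2t_0$.

Suppose $\|v\|_0\ge2$. One of $\pm v$ has an entry $-1$, and so equals a ternary vector minus some $e_k$. Hence $x\ge d\ge2t_1$. For every $x\ge2t_1$,
$$
\Big(\frac{x^2+2\gamma}{2x}\Big)^2=\frac{x^2}4+\gamma+\frac{\gamma^2}{x^2}\ge t_0^2+\frac{\gamma^2}{x^2}.
$$
The function $(x^2+2\gamma)/(2x)$ attains its minimum on $[2t_1,\infty)$. Take $t_2$ to be the smaller of this minimum and $1$, recalling that $t_0<1$.

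(b) By symmetry, assume $b_k>0$ and $v\ne e_k$. With $x=\|v-e_k\|$ and $m=\|v\|_0$,
$$
F(v)-F(e_k)=x^2-2(b_k-1)\langle v-e_k,e_k\rangle+(m-1)\gamma .
$$
By the Cauchy–Schwarz inequality and (C1)′, the middle term is at least $-\gamma x/\sqrt a$. It is non-negative when $m=0$.

If $x\ge\sqrt a$, the last two terms therefore sum to at least $-\gamma x/\sqrt a$ for every $m$. The total is at least $x(\sqrt a-\gamma/\sqrt a)=2t_1x$.

If $x<\sqrt a$, then $m\ge1$ and (C5)(ii) holds. For $m\ge2$, the last term compensates for the middle one. For $m=1$, we have $v=\pm e_l$, and the middle term is non-negative because $|\omega_{kl}|\le\omega_{kk}$. In both cases the total is at least $x^2\ge2t_1x$. ∎

### A.3. Proof of Lemma 3

Condition on an $\hat\Omega$ satisfying the bounds in (C4). Fix an integer $K$ such that
$$
\sqrt{Ksa}>\sqrt{C_0r}\,\{(1+\eta)\sqrt{C_0r}+1\}. \tag{A.2}
$$
Let $B$ be the set of indices within $K$ steps of $j$ in the adjacency graph on $\{1,\dots,p\}$. Every degree is at most $M\ell$, so $|B|\le L_p$. Let $\mathcal V$ be the set of non-zero integer vectors supported in $B$ with $\|v\|_1\le K$. Then $|\mathcal V|\le L_p$, and $\|v\|^2\ge r/C_0$ on $\mathcal V$. Define
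$$
W=\max_{v\in\mathcal V}\frac{v'\xi}{\|v\|}.
$$

*The tail of $W$.* Put $D=\hat\Omega-\Omega$. For $v\in\mathcal V$,
$$
2\ell\operatorname{Var}(v'\xi)=\|v\|^2+2r\,v'Dv+r(Dv)'\Omega^{-1}(Dv)=\|v\|^2+O(\varepsilon_p),
$$
because $\|Dv\|_2^2\le\|Dv\|_\infty\|Dv\|_1\le2MK^2\varepsilon_p$. Thus
$$
\mathrm P(v'\xi/\|v\|\ge x)\le\Psi(x-C\varepsilon_p),\qquad 0\le x\le1. \tag{A.3}
$$
A union bound gives, for each fixed $t\in(0,1]$,
$$
\mathrm P\{W\ge t-O(h)\}\le L_pe^{Ch\ell}p^{-t^2}. \tag{A.4}
$$

The bounds in (C4), the event (3.3) and the event $W\le1$ fail with total probability at most $L_pe^{Ch\ell}p^{-1}$, since $2\beta>1$. By (3.2), this is absorbed in (4.1) and (4.2). We therefore assume that all three hold.

*The cluster of $j$ is small.* Suppose $B$ contains $K$ survivors. Let $v\in\mathcal V$ carry the signs of $\hat\Omega y$ on these $K$ indices. By (3.3),
$$
K\sqrt{sa}-o(1)\le r\,v'\hat\Omega y\le\|v\|(\|b^*\|+W)+o(1).
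$$
Since $\|v\|\le\sqrt{C_0rK}$, this contradicts (A.2). So $B$ contains fewer than $K$ survivors.

Let $I$ be the cluster of $j$ and $\hat v$ the minimizer on it, with $I=\emptyset$ and $\hat v=0$ if $j\notin\mathcal U$. If $|I|\ge K$, then $I$ would have a connected subset of size $K$ containing $j$, and this subset would lie in $B$. Hence $|I|<K$, and $B$ contains $I$ and all its neighbors.

Let $u$ be $0$ or $\pm e_k$ with $k\in I$. Then $Q(\hat v)\le Q(u)$, so (3.3) gives
$$
F(\hat v)-F(u)\le2(\hat v-u)'\xi+O(h)\le2W\|\hat v-u\|+O(h). \tag{A.5}
$$

*An error at $j$ when $b^*=b_ke_k\ne0$.* We show that such an error forces $W\ge t_1-O(h)$.

- If $k\in I$, take $u=\operatorname{sgn}(b_k)e_k$. Since $b_j=b_j^*$, the error implies $\hat v\ne u$. Apply (A.5) and Lemma 2(b).
- If $k\in B\setminus\mathcal U$, then (3.3) gives $\|e_k\|^2-W\|e_k\|\le\sqrt s\,\|e_k\|+O(h)$. Hence $W\ge\sqrt a-t_0-O(h)=t_1-O(h)$.
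- Otherwise $k$ lies outside $B$ or in another cluster. Then $k\ne j$, so the error is a false positive and $\hat v\ne0$. Also $k$ is not adjacent to $I$, so $\langle\hat v,b^*\rangle=O(h)$. Now (A.5) with $u=0$ and Lemma 2(a) give $W\ge t_0-O(h)\ge t_1-O(h)$.

The variables $W$ and $b^*$ are independent. By Lemma 1 and (A.4), these errors have probability at most $L_pe^{Ch\ell}p^{-\beta-t_1^2}$.

*An error at $j$ when $b^*=0$.* Here $b_j=0$, so the error is a false positive, and (4.1) is proved.

If $\|\hat v\|_0\ge2$, then (A.5) with $u=0$ and Lemma 2(a) give $W\ge t_2-O(h)$. Otherwise $\hat v=\pm e_j$, and $Q(\hat v)\le Q(0)$ gives
$$
\frac{|\xi_j|}{\|e_j\|}\ge\frac{\|e_j\|^2+\gamma_p}{2\|e_j\|}-O(\varepsilon)\ge\frac{a+\gamma_p}{2\sqrt a}-O(\varepsilon),
$$
where we used $\|e_j\|^2\ge a>\gamma_p$. Applying (A.4) to the first event and (A.3) to the second proves (4.2). ∎

### A.4. Proof of Theorems 1 and 2

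We claim that, for every procedure and every real $x$,
$$
\mathrm E(\mathrm{FP})\ge p(1-p^{-\beta})\Psi(x)\qquad\text{or}\qquad
\mathrm E(\mathrm{FN})\ge p^{1-\beta}\Psi(\sqrt{\bar a}-x). \tag{A.6}
$$
The reduction to one coordinate follows Ji and Jin (2012) and Li and Zhong (2014). An invariant procedure is a function of $y$ and of the centered observations, which are independent of $(\delta,y)$. Fix $j$. Reveal all $\delta_l$ with $l\ne j$, and the value $z\sim\pi_p$ that $\delta_j$ takes if it is non-zero. What remains is to test $\mathrm N(0,1)$ against $\mathrm N(m,1)$, where $m=|z|\sqrt{n\omega_{jj}}\le\sqrt{2\bar a\ell}$.

This experiment can be simulated from the one with $m=\sqrt{2\bar a\ell}$ by rescaling and adding independent noise. Let $w>0$ be the likelihood ratio of the latter at $x\sqrt{2\ell}$. By the Neyman–Pearson lemma, the type I and type II error probabilities satisfy
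$$
wP_{\rm I}+P_{\rm II}\ge w\Psi(x)+\Psi(\sqrt{\bar a}-x).
$$
Averaging over the revealed values and over $j$ gives (A.6).

The three cases of Theorem 1 follow from (A.6) and (A.1) by choosing, respectively,
$$
x=\frac{\bar a+\gamma}{2\sqrt{\bar a}},\qquad x\in(\sqrt{\bar a},\sqrt\gamma),\qquad x\in(\sqrt{\bar a}-\sqrt{-\gamma},\,0).
$$

For Theorem 2, choose $x=\{\beta-(\log\ell)/\ell\}^{1/2}$, so that $\Psi(x)\ge c\sqrt\ell\,p^{-\beta}$. The constraint $\mathrm{mFDR}\le\alpha$ implies $\mathrm E(\mathrm{FP})\le\alpha p^{1-\beta}/(1-\alpha)$, which excludes the first alternative in (A.6). The second gives the result, because $\mathrm{mFNR}\ge\mathrm E(\mathrm{FN})/p$. ∎

### A.5. Proof of Theorem 3

Apply Lemma 3 with $\gamma_p=\gamma$, so that $e^{Ch\ell}\le CR_p$. By (A.1) and (3.2), the right side of (4.2) is at most $L_pR_pp^{-t_0^2}$. Sum over $j$ and use $\Lambda+t_0^2=\beta+t_1^2$. ∎

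### A.6. Proof of Theorem 4

Here $t_0=\sqrt\beta$ and $t_1^2=\Lambda$. By (3.2), $\gamma>2\beta-1>0$, so $t_2^2>\beta$. Put $g=\log\{\alpha\sqrt{\pi\beta\ell}/(1-\alpha)\}$. Then $\Upsilon=2g\sqrt{a/\beta}$ and $\gamma_p=\gamma-\Upsilon/(2\ell)$. In particular, $e^{Ch\ell}\le L_pR_p=p^{o(1)}$.

The argument of $\Psi$ in (4.2) is $x=\sqrt\beta\,\{1-g/(2\beta\ell)\}-C\varepsilon$. By (A.1), and since $g\to\infty$,
$$
2\Psi(x)\le\frac{\alpha}{1-\alpha}\,p^{-\beta}R_p\exp\Big(-\frac{g^2}{4\beta\ell}+\frac{Cg}{\ell}\Big)
\le\frac{\alpha}{1-\alpha}\,p^{-\beta}R_p\,e^{-1/\ell}.
$$
The other terms of (4.2) are $O(p^{-\beta-c})$, and (4.1) gives $\mathrm E(\mathrm{TP})\ge p^{1-\beta}(1-p^{-c})$. The factor $e^{-1/\ell}$ absorbs both corrections, so
$$
\frac{\mathrm E(\mathrm{FP})}{\mathrm E(\mathrm{TP})}\le\frac{\alpha R_p}{1-\alpha}.
$$
As $R_p\ge1$, this yields $\mathrm{mFDR}\le\alpha R_p$.

The expected number of discoveries is $o(p)$, so the denominator of the mFNR is $p\{1-o(1)\}$. The mFNR bound now follows from (4.1). ∎

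### A.7. Proof of Proposition 1

On one block,
$$
\|v\|^2=a\{(1-\rho)(v_1^2+v_2^2)+\rho(v_1+v_2)^2\}.
$$
Its minimum over non-zero integer vectors is $2a(1-\rho)$, attained at $e_2-e_1$. This gives $d$.

The point $(1/2,1/2)$ is at squared distance $d^2/4$ from $e_1$ and $e_2$. Every other ternary vector has $v_1+v_2\ne1$, and so is at squared distance at least $d^2/4+a\rho$ from it.

Suppose $(y_1,y_2)$ lies in a small fixed neighborhood of this point and $y_2>y_1$. Then $(\Omega y)_2>(\Omega y)_1>0$, so if index $1$ survives, $\{1,2\}$ is a cluster. Moreover, $Q(e_2)<Q(v)$ for every ternary $v$ on the block with $v_1\ne0$. Hence $\hat\delta_1=0$.

Given $(b_1,b_2)=(1,0)$, the sum $y_1+y_2$ tends to $1$ in probability and is independent of $y_2-y_1\sim\mathrm N\{-1,2/(d^2\ell)\}$. The event above therefore has conditional probability $\{1-o(1)\}\Psi(d/2)$. Multiplying by $p^{-\beta}(1-p^{-\beta})$ and summing over the $p/2$ blocks proves the bound for DATE.

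For an arbitrary procedure, the decision at index $1$ is a test between the equally probable configurations $(1,0)$ and $(0,1)$. The likelihood ratio test compares $y_1$ with $y_2$, and its two error probabilities sum to $2\Psi(d/2)$. Summing over blocks proves the bound for $H(0)$. ∎

### A.8. Proof of Proposition 2

With probability tending to one, $\|S-I_p\|_{\max}\le\nu/2$. On this event, any feasible $k$th column $w$ satisfies
$$
1-\nu\le(Sw)_k\le S_{kk}\|w\|_1 .
$$
Equality holds throughout only for $w=(1-\nu)e_k/S_{kk}$, and this vector is feasible. Thus $\hat\Omega$ is diagonal with $0<\hat\omega_{kk}\le1-\nu/2$.

DATE then sets $\hat\delta_k=0$ whenever $|y_k|<1/2+\gamma_p(1+\nu/2)/(2r)$. At a signal, $y_k\sim\mathrm N\{1,1/(2r\ell)\}$, independently of $S$. Since $|\gamma_p-\gamma|=o(\nu)$, the signal is missed with probability at least
$$
\{1-o(1)\}\Psi(t_1-c\nu)\ge L_p\,p^{-t_1^2}e^{c\nu\ell}.
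$$
Finally, $\nu\ell$ is of order $\ell^{(3-1/\theta)/2}$, which is a positive power of $\ell$. ∎

## Reference

Cai, T., Liu, W. and Luo, X. (2011). A constrained $\ell_1$ minimization approach to sparse precision matrix estimation. *Journal of the American Statistical Association*, **106**, 594–607.

Forney, G. D. (1972). Maximum-likelihood sequence estimation of digital sequences in the presence of intersymbol interference. *IEEE Transactions on Information Theory*, **18**, 363–378.

Hall, P. and Jin, J. (2010). Innovated higher criticism for detecting sparse signals in correlated noise. *The Annals of Statistics*, **38**, 1686–1732.

Ji, P. and Jin, J. (2012). UPS delivers optimal phase diagram in high-dimensional variable selection. *The Annals of Statistics*, **40**, 73–103.

Ji, P. and Zhao, Z. (2014). Rate optimal multiple testing procedure in high-dimensional regression. arXiv:1404.2961.

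Jin, J., Zhang, C.-H. and Zhang, Q. (2014). Optimality of graphlet screening in high dimensional variable selection. *Journal of Machine Learning Research*, **15**, 2723–2772.

Ke, Z. T., Liu, J. S. and Ma, Y. (2020). Power of knockoff: the impact of ranking algorithm, augmented design, and symmetric statistic. arXiv:2010.08132.

Ke, Z. T. and Wang, L. (2022). A comparison of Hamming errors of representative variable selection methods. arXiv:2203.15075.

Li, J. and Zhong, P.-S. (2014). A rate optimal procedure for sparse signal recovery under dependence. arXiv:1410.2839.

Li, J. and Zhong, P.-S. (2017). A rate optimal procedure for recovering sparse differences between high-dimensional means under dependence. *The Annals of Statistics*, **45**, 557–590.
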